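# When Independent Changes Identify a Causal Model, and from How Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is observed in several contexts, its causal mechanisms are often assumed to change independently of one another. Existing identifiability results combine this principle with a functional model or with faithfulness. We determine what the principle identifies with neither. For arbitrary mechanisms with positive densities, countably many per variable, two causal models are indistinguishable exactly when they are related by reversals of *silent* edges, which are defined by an explicit local condition. A model is therefore identifiable if and only if it has no silent edge. If every mechanism has probability at least $p$ and the model is identifiable for all choices of these probabilities, then $O(p^{-3}(\Delta\log d+\log(1/p)))$ contexts suffice for $d$ variables with Markov blankets of size at most $\Delta$. For a class that contains the Gaussian Process models of LINC with positive noise densities and changing causes, we improve the known bound of order $p^{-2}\log(d/p)$ to $p^{-1}\log d$, which is optimal for that class.

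## 1 Introduction

Measurements of one system are often collected across hospitals, laboratories or experimental conditions. The differences between such contexts carry causal information: the conditionals of the causal factorization can change separately, while those of other factorizations tend to change together.

Mameche, Kaltenpoth and Vreeken [1] build the LINC approach on this idea. They assume additive noise and causal functions in the Hilbert space of a Gaussian Process. Their main theorem states that the causal graph, together with the contexts that share each mechanism, is recovered as the number of contexts grows [1, Thm. 3.2]. If each mechanism has probability at least $p$ and the graph has $|E|$ edges, their finite bound needs $p^{-2}\log(|E|/(p^2\delta))$ contexts for error level $\delta$ [1, Thm. 3.3]. Other approaches avoid a functional model, but assume faithfulness [2–4]. This leaves open what independence of changes identifies by itself.

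Two examples illustrate the question. In both, the noise terms are independent and standard Gaussian, and each context draws independent uniform signs $\alpha,\alpha_i\in\{\pm1\}$. First, let
$$X_1=\alpha_1+N_1,\qquad X_2=X_1+\alpha_2+N_2,\qquad X_3=X_2-X_1+\alpha_3+N_3. \tag{1}$$
The two paths from $X_1$ to $X_3$ cancel, and every context is faithful to the wrong graph $X_1\to X_2\leftarrow X_3$. The changes expose this graph. Its mechanisms for $X_3$ and $X_2$ are indexed by $\alpha_2+\alpha_3$ and $\alpha_2-\alpha_3$, which are dependent. Second, let
$$X=N_X,\qquad Y=\exp(-(X-\alpha)^2/2)+N_Y. \tag{2}$$
The law of $Y$ never changes, so the mechanisms change independently in both directions. Here the changes say nothing about the direction. We show that edges of this kind are the only obstruction.

We make three contributions. First, we characterize the equivalence class of a model under independent changes, with no functional model and no faithfulness. This gives a necessary and sufficient condition for identifiability, and a description length score that is consistent whenever the condition holds (Theorems 3.1 and 3.2). Second, we bound the number of contexts in the same generality (Theorem 3.3). Third, for a class containing the models of [1] with positive noise densities and changing causes, we find the optimal number of contexts (Theorem 3.4 and Propositions 3.5 and 3.6). All proofs are in Appendix A.

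## 2 Causal Model and Assumptions

We first describe the generating process, and then the edges that it leaves undetermined.

### 2.1 Problem Setting and Problem Statement

Each of the variables $X_1,\dots,X_d$ takes values in a measurable space with a $\sigma$-finite reference measure, so it may be discrete, continuous or vector-valued. We identify functions that agree almost everywhere. A function is *free of* $x_i$ if it has a version that does not involve $x_i$. Otherwise it *depends on* $x_i$.

A causal model consists of a DAG $G^*=([d],E)$ and, for each $i$, a finite or countable set $\mathcal M_i$ of distinct conditional densities of $X_i$ given its parents $\mathrm{pa}_i$. We call these *mechanisms*. The mechanisms in $\mathcal M_i$ carry positive weights that sum to one. A context selects a mechanism $A_i\in\mathcal M_i$ according to these weights, and has the density
$$P(x)=\prod_{i=1}^d A_i(x_i\mid x_{\mathrm{pa}_i}).$$
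Thus $P$ is a random density. We write $P_U$ for its marginals, $P_{j\mid U}$ for its conditionals, and $\Pr$ for probabilities over the choice of contexts.

**Assumption 1 (Positivity).** Every mechanism is strictly positive.

This makes all conditionals well defined, and is our only restriction on the form of a mechanism.

**Assumption 2 (Causal Minimality).** For each edge $i\to j$, some mechanism in $\mathcal M_j$ depends on $x_i$.

Otherwise the edge could be deleted with no effect.

**Assumption 3 (Independent Changes).** $A_1,\dots,A_d$ are mutually independent.

We observe $m$ independent contexts $P^1,\dots,P^m$. As in the proofs of [1], the distribution within each context is known. The true partition $\Pi_i^*$ of the contexts groups those that use the same mechanism for $X_i$.

**Problem Statement.** *Given $P^1,\dots,P^m$, find $G^*$ and $\mathbf\Pi^*=(\Pi^*_1,\dots,\Pi^*_d)$.*

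Two models satisfying Assumptions 1–3 are *equivalent* if they give $P$ the same law. A model is *identifiable* if it is equivalent to no other.

### 2.2 Silent Edges

An edge $i\to j$ is a *Hasse edge* if it is the only directed path from $i$ to $j$. For such an edge let $Z=(\mathrm{pa}_i\cup\mathrm{pa}_j)\setminus\{i\}$. Bayes' rule gives
$$R=P_{j\mid Z}=\int A_iA_j\,dx_i,\qquad S=P_{i\mid Z\cup\{j\}}=A_iA_j/R .$$
To *reverse* the edge means to use $R$ and $S$ as the random mechanisms of $X_j$ and $X_i$. The new parents are the variables on which these mechanisms depend in some context.

**Definition 2.1 (Silent Edge).** A Hasse edge $i\to j$ is *silent* if

1. $R$ is determined by $A_j$ alone, and
2. the random functions $R$ and $A_j/R$ are independent.

The first condition says that no change in the mechanism of the cause ever alters the law of the effect given $X_Z$. A single change that does alter it rules out silence. The edge in (2) is silent, whereas neither Hasse edge in (1) is.

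## 3 Learning from Independent Changes Alone

We now define a score, state when it succeeds, and then turn to finitely many contexts.

### 3.1 Measuring the Cost of Partitions

Call a pair $(G,\mathbf\Pi)$ *admissible* if every $P^c$ factorizes according to $G$, and the conditional of each $X_i$ given its parents in $G$ is constant on each group of $\Pi_i$. We charge for the edges and for encoding the group of each context,
$$L(G,\mathbf\Pi)=|E(G)|+\sum_{i=1}^d\sum_{\pi\in\Pi_i}|\pi|\log\frac m{|\pi|}. \tag{3}$$
Unlike the score of [1], this refers to no function class.

### 3.2 Identifiability Results

Our main result describes all models that explain the same contexts.

**Theorem 3.1 (Equivalence under independent changes).** *Let Assumptions 1–3 hold. Reversing a silent edge gives an equivalent model in which that edge points the other way. Conversely, every equivalent model is reached by a finite sequence of such reversals. In particular, a model is identifiable if and only if it has no silent edge.*

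Cancelling paths, additional conditional independences and changes that fail to reach distant descendants are all allowed. Under the same condition, the score finds the model.

**Theorem 3.2 (Consistency whenever possible).** *Let Assumptions 1–3 hold, and let each $A_i$ have finite entropy. If no edge is silent, then almost surely, for all large $m$, the pair $(G^*,\mathbf\Pi^*)$ is the unique admissible minimizer of $L$. If some edge is silent, then for every $m$, every estimator of the graph errs with probability at least $1/2$ on the model or on an equivalent one.*

### 3.3 Discovering the Model from Few Contexts

For finite bounds we remove sinks one at a time. Starting from $V=[d]$, put $\Gamma_j^c=P^c_{j\mid V\setminus\{j\}}$ and take the smallest $j\in V$ that passes a test. Its estimated parents are the other variables on which some $\Gamma_j^c$ depends. Its estimated partition consists of the level sets of $c\mapsto\Gamma^c_j$. We delete $j$ from $V$ and repeat.

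The first test uses a lower bound $p$ on all weights, and an upper bound $\Delta\in[d]$ on the size of every Markov blanket (parents, children and their other parents) in $G^*$.

**Test I.** A node $j$ passes if

- (a) every observed value of $\Gamma_j$ occurs in at least $pm/2$ contexts, and
- (b) for all $t\in V\setminus\{j\}$ and $U\subseteq V\setminus\{j,t\}$ with $|U|\le\Delta$, every value of $P_{t\mid U}$ that occurs in at least $p^2m/8$ contexts occurs together with every observed value of $\Gamma_j$.

**Theorem 3.3 (Finitely many contexts).** *Let Assumptions 1–3 hold, with all weights at least $p$. Suppose that no edge is silent when the weights are replaced by uniform ones. Then sink removal with Test I returns $(G^*,\mathbf\Pi^*)$ with probability at least $1-\delta$ whenever*
$$m\ge Cp^{-3}\Big(\Delta\log\frac{ed}{\Delta}+\log\frac1{p\delta}\Big),$$
*where $C$ is an absolute constant.*

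The hypothesis holds exactly when the model is identifiable for every choice of positive weights (Appendix A.4). For fixed $p$, the bound is logarithmic in $d$ for graphs of bounded degree, and linear in $d$ for all graphs.

We can do better when changes affect the interaction of a variable with each parent. For a positive function $f$, let $\langle f\rangle_{ij}$ be the class of $\log f$ modulo sums of a function free of $x_i$ and a function free of $x_j$. This is the conditional log odds ratio of $x_i$ and $x_j$.

**Assumption 4 (Changing Odds Ratios).** For each edge $i\to j$, the classes $\langle b\rangle_{ij}$, $b\in\mathcal M_j$, are nonzero and pairwise distinct.

**Test II.** A node $j$ passes if, for all $i\in V\setminus\{j\}$ and all contexts $c,c'$,
$$\langle P_V^c\rangle_{ij}=\langle P_V^{c'}\rangle_{ij}\neq0\quad\Longrightarrow\quad\Gamma_j^c=\Gamma_j^{c'} .$$

With this test the procedure has no parameters and makes $O(d^3m^2)$ comparisons.

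**Theorem 3.4 (Optimal number of contexts).** *Let Assumptions 1 and 4 hold. Sink removal with Test II returns $(G^*,\mathbf\Pi^*)$ unless $\Pi_j^*$ refines $\Pi_i^*$ for some edge $i\to j$.*

*Suppose also that $A_i$ and $A_j$ are independent for each edge $i\to j$, that each variable has at most $k$ mechanisms, and that all weights of variables with children are at most $q$. Then the error probability is at most $|E|\,q^{m-k}$. In particular, if all weights are at least $p$ and every variable with children has at least two mechanisms, the error probability is at most $\delta$ for*
$$m\ge p^{-1}\big(1+\log(|E|/\delta)\big).$$

Like [1], this theorem needs only pairwise independence. It covers the functional model of [1].

**Proposition 3.5 (Gaussian Process models).** *Let the mechanisms of each non-root $X_j$ be $X_j=f(X_{\mathrm{pa}_j})+N_j$. Suppose that $N_j$ has a fixed positive density on $\mathbb R$, and that $f$ ranges over distinct nonzero functions in the Hilbert space of the RBF kernel. Then Assumption 4 holds.*

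For example, with $k\geq 2$ equally likely mechanisms per variable, $k+\log_k(|E|/\delta)$ contexts suffice. The bound of [1] needs $k^2\log(k^2|E|/\delta)$. The dependence on $p$, $d$ and $\delta$ in Theorem 3.4 cannot be improved.

**Proposition 3.6 (Lower bound).** *Let $d\geq2$, $p\le1/2$ and $\delta\le1/4$. Consider the models with $\Delta=1$ that satisfy all hypotheses of Theorems 3.3 and 3.4. Any estimator of the graph with error probability at most $\delta$ on all of them needs*
$$m\ge\frac1{4p}\log\frac{\lfloor d/2\rfloor}{4\delta}.$$

## 4 Related Work

Orienting edges by distribution changes goes back at least to Tian and Pearl [7]. Huang et al. [4] use dependence between changing conditionals. Perry et al. [2] count mechanism shifts and obtain rates under faithfulness to a graph augmented by the context. The causal de Finetti approach [3, 8] allows continuously distributed mechanisms and needs few samples per context, but also relies on faithfulness. Mutual information between partitions is used in [5, 6] to detect confounding and selection, and our score (3) is a version of that idea. The closest work is [1], from which we take the setting. We are not aware of an earlier necessary and sufficient condition in this setting.

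Other assumptions lead to other guarantees. Additive noise can identify the graph from one distribution [9]. Two auxiliary contexts suffice when invertible structural functions stay fixed and only the noise changes, under faithfulness and variability conditions [10, 11]. Mazaheri et al. [12] relax faithfulness by means of designed interventions. Our mechanisms may change arbitrarily, and the learner does not control the changes.

In Bayesian statistics, independence of conditionals in several factorizations appears as the strong hyper Markov property [13] and in characterizations of the Dirichlet distribution [14]. Theorem 3.1 shows that discrete laws are much more rigid. Its form follows Chickering's characterization of Markov equivalence [15], and the operation is Shachter's arc reversal [16].

Some of our tools also have predecessors. Step 2 of Lemma A.1 is an analogue of the theorem of Cohen and Nathanson that Sinkhorn scaling, if it terminates, does so within two steps [17]. Lemma A.3 is the known uniqueness of Schrödinger bridges, proved by a standard truncation [18]. Sinks are detected through derivatives of the log density in [19–21], and Test II is a derivative-free relative of these criteria.

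## 5 Discussion and Conclusion

Independent changes identify a causal model up to the reversal of silent edges, and no further. A functional model and faithfulness are needed neither for this statement nor for bounds on the number of contexts.

Our results have limits. We assume positive densities and known distributions within contexts. Theorems 3.1–3.3 use mutual independence, whereas [1, Assumption 5] is pairwise; Appendix A.7 shows that Theorem 3.1 fails under the pairwise version. A silent edge, such as one between two variables whose mechanisms never change, may still be oriented by a functional model or by faithfulness, and we do not recover such orientations. Finally, we do not know whether the factor $\Delta$ and the exponent $3$ in Theorem 3.3 are necessary.

## A Theory

### A.1 Background

All random densities below take countably many values, and a *value* always has positive probability. By Fubini's theorem, a function that is free of each of several variables has a version involving none of them. When we integrate over conditioning variables $z$, we use a probability measure $\zeta$ equivalent to their reference measure.

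Call an ordering of $[d]$ *independent* if the $d$ conditionals of $P$, each of a variable given its predecessors, are mutually independent. Such an ordering defines a model that satisfies Assumptions 1–3 and gives $P$ the same law. Its mechanisms are these conditionals, and its parents are the variables on which they depend in some context. Conversely, a topological ordering of an equivalent model is independent, and by minimality it defines that model.

### A.2 Proof of Theorem 3.1

We begin with a single reversal.

**Lemma A.1.** *Let $A(x\mid z)$ and $B(y\mid x,z)$ be independent random positive conditional densities, each with countably many values. Put $R=\int AB\,dx$ and $S=AB/R$. Then $R$ and $S$ are independent if and only if $R$ is a function of $B$ and is independent of $B/R$. In that case $A$ is a function of $S$.*

*Proof.* If $R$ is a function of $B$ and is independent of $B/R$, then $A$, $R$ and $B/R$ are mutually independent. Hence $R$ is independent of $S=A\cdot(B/R)$.

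Conversely, let $R$ and $S$ be independent. It suffices to show that $R$ is a function of $B$. By symmetry, $A$ is then a function of $S$. So is $B/R=S/A$, which is therefore independent of $R$.

Write $a,b,r,s$ for values of $A,B,R,S$, and $\Pr[\cdot]$ for their probabilities. The values of $Q=AB=RS$ are all the products $ab$, and also all the products $rs$. Each value has a unique representation of each kind. Join two values of $Q$ if they have the same $b$ or the same $s$. Fix a connected component, and let $Q_0=a_0b_0=r_0s_0$ be a most probable member of it. Define
$$Ta=\int ab_0\,dx,\qquad T'r=\int rs_0\,dy .$$
Then $T$ maps values of $A$ to values of $R$, and $T'$ maps values of $R$ to values of $A$.

*Step 1: orbits are finite.* Write $ab_0=(Ta)s$. Both $ab_0$ and $r_0s$ lie in the component, so $\Pr[s]\le\Pr[s_0]$. Therefore
$$\frac{\Pr[a]}{\Pr[a_0]}=\frac{\Pr[Ta]\Pr[s]}{\Pr[r_0]\Pr[s_0]}\le\frac{\Pr[Ta]}{\Pr[r_0]} .$$
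Symmetrically, $\Pr[r]/\Pr[r_0]\le\Pr[T'r]/\Pr[a_0]$. Every $(T'T)^na$ thus has probability at least $\Pr[a]$. So the sequence $a,Ta,T'Ta,\dots$ has finitely many distinct terms.

*Step 2: $Ta=r_0$.* Put $u_0=a/a_0$, $u_1=Ta/r_0$, $u_2=T'Ta/a_0$, and so on. Let $\mathbb E$ be expectation under $Q_0(x,y\mid z)\,dx\,dy\,\zeta(dz)$. Then $\mathbb E[u_n\mid z]=1$. Moreover, $u_{n+1}$ is the conditional expectation of $u_n$ given $(y,z)$ for even $n$, and given $(x,z)$ for odd $n$.

By Jensen's inequality, $\mathbb E\sqrt{u_{n+1}}\ge\mathbb E\sqrt{u_n}$, strictly unless $u_{n+1}=u_n$. By Step 1, $u_{n+1}=u_n$ for some $n$. Since $Q_0>0$, this function is free of both $x$ and $y$, so it equals $1$.

Now condition the product $u_nu_{n+1}$ on each of the two pairs of variables in turn. All terms are nonnegative, so for every $n\ge0$,
$$\mathbb E[u_{n+1}^2]=\mathbb E[u_nu_{n+1}]=\mathbb E[u_nu_{n+2}].$$
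If $u_{n+2}=1$, then $\mathbb E[u_{n+1}^2]=1=\mathbb E[u_{n+1}]$, and so $u_{n+1}=1$. Descending gives $u_1=1$. Thus $Ta=r_0$ for every $a$, and symmetrically $T'r=a_0$ for every $r$.

*Step 3: the whole component.* Put $Q_{ar}=Q_0\,ar/(a_0r_0)$. By Step 2, $\int Q_{ar}\,dy=a$ and $\int Q_{ar}\,dx=r$. Hence a value of $Q$ with the same $b$ as $Q_{ar}$ has the form $Q_{a'r}$, and one with the same $s$ has the form $Q_{ar'}$. Since $Q_0=Q_{a_0r_0}$, every member of the component has this form, and members with the same $b$ have the same $r$. The component was arbitrary, so $R$ is a function of $B$. ∎

The last assertion of the lemma lets us pass from two variables to many.

**Lemma A.2.** *Any two independent orderings $\sigma,\tau$ are connected by adjacent transpositions through independent orderings.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Let $j$ be last in $\tau$. Let $W_0$ be the set of its predecessors in $\sigma$, and let $t_1,\dots,t_n$ be its successors in $\sigma$, in order. Put $W_k=W_0\cup\{t_1,\dots,t_k\}$ and
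$$S_k=P_{j\mid W_k},\qquad R_k=P_{t_k\mid W_{k-1}},\qquad B_k=P_{t_k\mid W_{k-1}\cup\{j\}} .$$
Then $S_{k-1}B_k=R_kS_k$. Since $S_{k-1}$ is a function of the $\sigma$-conditionals that precede $B_k$, it is independent of $B_k$.

Since $\tau$ is independent, $S_n$ is independent of $P_{[d]\setminus\{j\}}$, and hence of each $R_k$. Suppose that $S_k$ is a function of $S_n$, as is true for $k=n$. Then $R_k$ and $S_k$ are independent. By Lemma A.1, $S_{k-1}$ is a function of $S_k$, and hence of $S_n$. By descending induction, $R_k$ and $S_k$ are independent for all $k$.

Now move $j$ to the end of $\sigma$, one place at a time. The $k$th move replaces the conditionals $(S_{k-1},B_k)$ by the independent pair $(R_k,S_k)$, which is a function of them. It leaves the other conditionals unchanged, so it preserves independence.

Both orderings now end in $j$, and we apply the induction hypothesis to $P_{[d]\setminus\{j\}}$. Appending $j$ to the resulting orderings preserves independence, because $S_n$ is independent of this marginal. ∎

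*Proof of Theorem 3.1.* Let $i$ immediately precede $j$ in a topological ordering of a model. If $i\to j$ is not an edge, exchanging them leaves the model unchanged. If it is an edge, then it is a Hasse edge, and the exchange replaces $(A_i,A_j)$ by $(R,S)$. By Lemma A.1, the new ordering is independent if and only if the edge is silent.

Every Hasse edge $i\to j$ is consecutive in some topological ordering. To obtain one, list first the proper ancestors of $j$ other than $i$, none of which descends from $i$, and then $i$ and $j$. So reversing a silent edge gives an equivalent model.

The new graph contains $j\to i$. Otherwise $S$ would always be free of $x_j$. Integrating $A_iA_j=RS$ over $x_j$ would give $A_i=S$, so $A_j=R$ would always be free of $x_i$. This contradicts minimality.

Conversely, Lemma A.2 connects topological orderings of any two equivalent models. Each step either leaves the model unchanged or reverses a silent edge. ∎

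### A.3 Proof of Theorem 3.2

The second claim follows from Theorem 3.1, since two models with different graphs generate the same observations.

For the first claim, there are finitely many DAGs, so we may fix one, $G$. If some value of $P$ does not factorize according to $G$, then almost surely that value is eventually observed, and $G$ is excluded.

Otherwise, let $B_i$ be the conditional of $X_i$ given its parents in $G$. Splitting a group strictly increases (3), so the best admissible partitions are the level sets of the $B_i$. Their score is $L_G=|E(G)|+m\sum_i\hat H(B_i)$, where $\hat H$ is empirical entropy. By the law of large numbers and Fatou's lemma, almost surely
$$\liminf_{m\to\infty} L_G/m\ \ge\ \sum_iH(B_i)\ \ge\ H(P)=\sum_iH(A_i).$$
Here $H$ is the Shannon entropy of a discrete random object, and we used that $P$, $(A_i)_i$ and $(B_i)_i$ determine one another. The second inequality is strict unless the $B_i$ are independent.

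For the true graph, Gibbs' inequality gives $\hat H(A_i)\le-\frac1m\sum_c\log\Pr[A_i^c]$, and the right side tends to $H(A_i)$. Hence $\limsup L_{G^*}/m\le H(P)$, and every $G$ with dependent $B_i$ eventually loses to $G^*$.

If the $B_i$ are independent, then a topological ordering of $G$ is independent. By Theorem 3.1 it defines the true model, so $B_i=A_i$ for all $i$. By minimality, $G$ contains $G^*$. The partitions agree, and the term $|E(G)|$ selects $G^*$. ∎

### A.4 Proof of Theorem 3.3

For a Hasse edge, the map $(A_i,A_j)\mapsto(R,S)$ is injective. Under uniform weights, $(R,S)$ is therefore uniform on its set of values, and its components are independent exactly when this set is a Cartesian product. By Lemma A.1, the hypothesis of the theorem says:

(∗) *For every Hasse edge, some value of $R$ never occurs together with some value of $S$.*

This excludes silence under all positive weights, which proves the remark after the theorem. We need two further lemmas.

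**Lemma A.3.** *Let $Q,Q'$ be positive densities of $(x,y)$ given $z$, with the same two marginals given $z$. If $\log(Q'/Q)=f(x,z)+g(y,z)$, then $Q=Q'$.*

*Proof.* Let $f_n,g_n$ be $f,g$ clipped to $[-n,n]$. Equality of the marginals gives $\int(f_n+g_n)(Q'-Q)\,dx\,dy\,d\zeta=0$. Clipping is odd and nondecreasing, so $f_n+g_n$ is zero or has the sign of $f+g$. That is also the sign of $Q'-Q$. The integrand is thus nonnegative, and so vanishes almost everywhere. Letting $n\to\infty$ gives $(Q'-Q)\log(Q'/Q)=0$. ∎

**Lemma A.4.** *Let $\beta_0,\dots,\beta_n$ be independent random vectors in a lexicographically ordered $\mathbb R^D$, each of whose values has probability at least $p$. Let $\Sigma$ be their sum. If $\gamma$ is smaller than the largest value of $\Sigma$, then*
$$\Pr(\Sigma>\gamma)\ge\tfrac p4\Pr(\Sigma=\gamma)^2 .$$

*Proof.* Let $\beta_i^*$ be the largest value of $\beta_i$, and $\omega_i$ its probability. Put $h_i=\prod_{l<i}\omega_l$ and $\varepsilon=\Pr(\Sigma>\gamma)$. Partition $\{\Sigma=\gamma\}$ into events $C_i$, according to the first $i$ with $\beta_i\ne\beta_i^*$. Then $\Pr(C_i)\le(1-\omega_i)h_i$.

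The event $D_i=\{\beta_i^*+\sum_{l\ne i}\beta_l>\gamma\}$ is independent of $\beta_i$ and contains $C_i$. So $\Pr(C_i)\le(1-\omega_i)\Pr(D_i)$, and $\varepsilon\ge p\Pr(D_i)$. The geometric mean of the two bounds on $\Pr(C_i)$ gives
$$\Pr(C_i)\le(1-\omega_i)\sqrt{h_i\varepsilon/p}\le2\big(\sqrt{h_i}-\sqrt{h_{i+1}}\big)\sqrt{\varepsilon/p}.$$
Summing over $i$ yields $\Pr(\Sigma=\gamma)\le2\sqrt{\varepsilon/p}$. ∎

**The conditional of a non-sink.** Let $V$ be ancestral, meaning that it contains the parents of each of its nodes. Let $j\in V$ have children $t_1,\dots,t_n$ in $V$, with $n\geq1$, listed along a topological ordering. Put $t_0=j$.

Write $[f]$ for the class of $\log f$ modulo functions free of $x_j$. A conditional density of $X_j$ is determined by its class. Put $\beta_k=[A_{t_k}]$, and let $S_k$ be the conditional density of $X_j$ proportional to $A_{t_0}\cdots A_{t_k}$. Then
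$$[S_k]=\beta_0+\dots+\beta_k,\qquad S_n=\Gamma_j .$$

For $k\geq1$, let $U_k$ consist of $t_0,\dots,t_k$ and their parents, with $j$ and $t_k$ removed. It lies in the Markov blanket of $j$. The density of $(X_j,X_{t_k})$ given all other predecessors of $t_k$ in $V$ is $S_{k-1}A_{t_k}$, and it depends on these only through $U_k$. Hence
$$R_k:=P_{t_k\mid U_k}=\int S_{k-1}A_{t_k}\,dx_j .$$

Call $b,b'\in\mathcal M_{t_k}$ *similar* if $\langle b\rangle_{jt_k}=\langle b'\rangle_{jt_k}$. Since $S_{k-1}$ is free of $x_{t_k}$, and $S_k/(S_{k-1}A_{t_k})$ is free of $x_j$, we have:

(∗∗) *Two contexts with the same $S_k$ use similar mechanisms for $t_k$.*

**Lemma A.5.** *Under the hypotheses of Theorem 3.3, at least one of the following holds for the non-sink $j$.*

1. *The values of $\Gamma_j$ with probability below $p/4$ have total probability at least $p^3/64$.*
2. *For some $k$ there are values $\gamma,r$ that never occur together, with $\Pr(\Gamma_j=\gamma)\ge p^3/4$ and $\Pr(R_k=r)\ge p^2/4$.*

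*Proof.* Order the finite-dimensional span of all values of the $\beta_k$ lexicographically in some basis. Let $\beta_k^*$ be the largest value of $\beta_k$.

Suppose that the first alternative fails. Then $[\Gamma_j]$ has values of probability at least $p/4$. The largest of them is its largest value overall, since otherwise Lemma A.4 would give the first alternative. Thus
$$\Pr(\beta_k=\beta^*_k\text{ for all }k)\ge p/4. \tag{4}$$

Call $k\ge1$ *ambiguous* if $t_k$ has similar mechanisms $b,b'$ with $[b]\ne[b']$. If $k$ is not ambiguous, then by (∗∗), $S_k$ determines $\beta_k$ and hence $S_{k-1}$.

*Case 1: no $k\ge2$ is ambiguous.* Then $\Gamma_j$ determines $S_1$. The edge $j\to t_1$ is a Hasse edge, since a longer path would pass through an earlier child of $j$ in $V$. Its pair $(R,S)$ is $(R_1,S_1)$. By (∗), there are values $r,s$ that never occur together, and each has probability at least $p^2$.

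Take $\gamma$ with $[\gamma]=[s]+\sum_{k\ge2}\beta_k^*$. By (4), it has probability at least $p^3/4$. It forces $S_1=s$, so it never occurs with $r$.

*Case 2: $k\ge2$ is the largest ambiguous index.* Then $\Gamma_j$ determines $S_k$. Choose a similarity class in $\mathcal M_{t_k}$ on which $[\cdot]$ is not constant. In this class let $b$ maximize $[\cdot]$, and let $b'$ satisfy $[b']<[b]$. Let $s^*$ be the value of $S_{k-1}$ with $[s^*]=\sum_{i<k}\beta_i^*$. Define $\gamma$ and $r$ by
$$[\gamma]=[b]+\sum_{i\ne k}\beta_i^*,\qquad r=\int s^*b'\,dx_j .$$
By (4), both have probability at least $p^2/4$.

Suppose that they occur together, in a context that uses $b''$ for $t_k$. In that context, $[S_{k-1}]+[b'']=[s^*]+[b]$. By (∗∗), $b''$ is similar to $b$, so $[b'']\le[b]$. Also $[S_{k-1}]\le[s^*]$. Hence $S_{k-1}=s^*$ and $[b'']=[b]$.

The densities $s^*b''$ and $s^*b'$ now have the same marginals, $s^*$ and $r$, and $b''$ is similar to $b'$. Lemma A.3, with $z$ all remaining variables, gives $b''=b'$. This contradicts $[b']<[b]$. ∎

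*Proof of Theorem 3.3.* Fix an ancestral set $V$ and a node $j\in V$. Test I examines at most $K=d(ed/\Delta)^\Delta$ pairs $(t,U)$. We may assume $pm\ge8$.

Suppose first that $j$ is a sink of $V$, so that $\Gamma_j=A_j$. By the Chernoff bound, every mechanism of $j$ occurs at least $pm/2$ times, except with probability $p^{-1}e^{-pm/8}$. In that event (a) holds, and the parents and partition of $j$ are read off correctly.

For (b), condition on the mechanisms of $V\setminus\{j\}$ in all contexts. These determine every $P^c_{t\mid U}$ and are independent of the $A_j^c$. Each pair $(t,U)$ has at most $8/p^2$ values that reach the threshold. Each of these misses a given mechanism of $j$ with probability at most $e^{-p^3m/8}$. So (b) fails with probability at most $8Kp^{-3}e^{-p^3m/8}$.

Suppose next that $j$ is not a sink, and apply Lemma A.5.

- In the first alternative, some value of probability below $p/4$ is observed, except with probability $e^{-p^3m/64}$. Given that context $c$ has such a value, it recurs in at least $pm/2-1\ge3pm/8$ other contexts with probability at most $e^{-pm/48}$. So (a) holds with probability at most $e^{-p^3m/64}+me^{-pm/48}$.
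- In the second alternative, $\gamma$ is observed and $r$ occurs at least $p^2m/8$ times, except with probability $e^{-p^3m/4}+e^{-p^2m/32}$. Then (b) fails for the pair $(t_k,U_k)$.

Repeatedly deleting the smallest sink of $G^*$ gives a fixed sequence of ancestral sets, and hence at most $d^2$ pairs $(V,j)$. If none of the exceptional events occurs for these pairs, the procedure follows this sequence and is correct. Since $\log(d^2K)\le4\Delta\log(ed/\Delta)$, a union bound proves the theorem. ∎

### A.5 Proof of Theorem 3.4

Let $V$ be ancestral. If $j$ is a sink of $V$, then $\Gamma_j=A_j$ and $\langle P_V\rangle_{ij}=\langle A_j\rangle_{ij}$. This class is nonzero only for $i\in\mathrm{pa}_j$, and then it determines $A_j$ by Assumption 4. So $j$ passes. Every mechanism of $j$ depends on every parent, so its parents and partition are read off correctly.

If $j$ is not a sink, we use the notation of Appendix A.4. Note that (∗∗) involves no independence. By Assumption 4, similar mechanisms are equal. Applying (∗∗) for $k=n,\dots,1$ shows that $\Gamma_j$ determines $S_0=A_j$.

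Let $t=t_n$. The only factor of $P_V$ that involves both $x_j$ and $x_t$ is $A_t$, so $\langle P_V\rangle_{jt}=\langle A_t\rangle_{jt}\ne0$. If $\Pi_t^*$ does not refine $\Pi_j^*$, there are two contexts that share $A_t$ and differ in $A_j$. They make $j$ fail the test. Induction over the removals proves the first claim.

For an edge $i\to j$, condition on $\Pi_j^*$. The probability that $A_i$ is constant on a group $\pi$ is $\sum_a\Pr[a]^{|\pi|}\le q^{|\pi|-1}$. There are at most $k$ groups, so $\Pi_j^*$ refines $\Pi_i^*$ with probability at most $q^{m-k}$. Now sum over the edges. For the last claim, take $k=\lfloor1/p\rfloor$ and $q=1-p$. ∎

### A.6 Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* Functions in the RBF Hilbert space are uniform limits of finite kernel expansions. They are therefore continuous and vanish at infinity. Let $g$ be the noise density and $i\in\mathrm{pa}_j$. Write $y=x_j$, and $x$ for the other variables. Suppose that $f,f'$ give the same class $\langle\cdot\rangle_{ij}$, that is,
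$$g(y-f'(x))=u(x)\,v(y,x_{-i})\,g(y-f(x))$$
almost everywhere, with $u,v>0$.

For almost every $x_{-i}$, we can let $x_i\to\infty$ along a sequence at whose points this identity holds for almost every $y$. Both shifted densities converge to $g$ in $L^1$, and hence almost everywhere along a subsequence. Since $g>0$, we get $u(x)v(y,x_{-i})\to1$ for almost every $y$. So $v$ is free of $y$.

The ratio of the two conditional densities is then free of $y$, so it equals one. A probability density is not invariant under a nonzero shift, so $f=f'$. This proves that the classes are distinct. Taking $f'=0$, whose class is zero, shows that they are nonzero. ∎

*Proof of Proposition 3.6.* Take $n=\lfloor d/2\rfloor$ disjoint edges between binary variables, and leave any remaining variable isolated. Fix a positive $2\times2$ table with odds ratio different from one. For either orientation of an edge, give weight $1-p$ to the marginal and to the conditional of this table. Give weight $p$ to a different positive marginal, and to a positive conditional with a different odds ratio, also not one. Changing the marginal of the cause changes that of the effect, so all hypotheses hold.

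Orient the edges independently and uniformly at random. Let $F$ be the event that on some edge both variables use the mechanisms of the fixed table in all contexts. Flipping the first such edge leaves the observations unchanged. So the average error is at least $\Pr(F)/2$, where
$$\Pr(F)\ge1-\exp\big(-n(1-p)^{2m}\big).$$
Error at most $\delta$ therefore requires $n(1-p)^{2m}\le-\log(1-2\delta)\le4\delta$. Since $1-p\ge e^{-2p}$, the claim follows. ∎

### A.7 Discussion of Assumptions

None of positivity, countability and mutual independence can be dropped from Theorem 3.1. In each example below, two graphs explain the same contexts although the first condition of Definition 2.1 fails on every Hasse edge.

**Positivity.** Let $X$ be binary with a changing law, and let $Y=X$. Every change reaches $Y$, but the model is symmetric in $X$ and $Y$.

**Countably many mechanisms.** Draw the joint table of two binary variables uniformly from the simplex. The marginal and the conditional are independent in both directions [14], although changing the marginal of the cause almost surely changes that of the effect.

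**Mutual independence.** Let $\alpha$ be uniform on the eight vectors in $\{\pm1\}^4$ with an even number of minus signs. Its coordinates are pairwise independent. The orthogonal matrix $O=I-\frac12\mathbf 1\mathbf 1^\top$ permutes these vectors. By the Bruhat decomposition, $O=\Lambda'J\Lambda^{-1}$ for invertible lower triangular matrices $\Lambda,\Lambda'$ and a permutation matrix $J$. For standard Gaussian $N$,
$$\Lambda X=\alpha+N\quad\Longleftrightarrow\quad \Lambda'JX=O\alpha+ON .$$
These are two linear Gaussian models with pairwise independent mechanisms. On every Hasse edge, a change in the intercept of the cause shifts the effect. If the two graphs were equal, the mechanisms would agree, and each coordinate of $O\alpha$ would equal a coordinate of $\alpha$ up to a fixed sign. This is impossible, because the eight vectors span $\mathbb R^4$ and every entry of $O$ is $\pm\frac12$.
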